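# Aggregated estimators and computational complexity for least square regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of regression functions with variance $V$ and Kullback–Leibler divergence $K$ to a prior can be learnt from $N$ examples at the rate $\sqrt{VK/N}$. On large models, the corresponding estimators are computed by repeatedly evaluating Gibbs distributions. We determine, up to logarithmic factors, how many evaluations are needed.

First, any log-partition function with features in the unit ball can be minimized to precision $\delta\le1$ over a ball of radius $D$ with about $(D^2/\delta)^{1/3}$ gradient evaluations, in any dimension. Accelerated gradient descent gives $(D^2/\delta)^{1/2}$.

Secondly, the optimal error of an aggregating procedure after $T$ evaluations is of order
$$\frac VT\wedge\frac{VK}{T^2}\wedge\frac{K^2}{T^3}.$$
In particular, the minimax rate of convex aggregation is reached after about $N^{1/6}$ rounds, against $N^{1/2}$ for greedy methods and $N^{1/4}$ for accelerated ones. The exponent $1/6$ is optimal.

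*MSC:* primary 62G08; secondary 90C25, 68Q25

*Keywords:* Aggregation; Boosting; Gibbs distributions; Oracle complexity; Maximum entropy

## 1. Introduction

Boosting builds a predictor by combining the answers of a base procedure. Two questions arise: how many examples are needed to compete with the best combination, and how many calls to the base procedure? For the square loss, the first has a classical answer. The minimax excess risk for convex combinations of $d$ functions is of order $\sqrt{(\log d)/N}$ when $d$ is much larger than $\sqrt N$ [16].

In [1], Audibert refined this rate to $\sqrt{VK/N}\vee K/N$, where $V$ is the variance of the best mixture and $K$ its divergence to a prior. His estimator is an early form of $Q$-aggregation [5]. It is computed through a dual problem which accesses the model only by averaging under Gibbs distributions, so the model may be infinite. No bound on the number of iterations is given there, and the computational cost is left as a problem.

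Greedy procedures [5,6,18] have an error of order $1/T$ after $T$ rounds, and Nesterov's method [13,15] an error of order $K/T^2$. They reach the minimax rate after $(N/\log d)^{1/2}$ and $(N\log d)^{1/4}$ rounds respectively. To our knowledge, these are the best dimension-free bounds available with this access to the model.

Better exponents are known with stronger access. Carmon et al. [4] minimize log-sum-exp functions over a ball of radius $D$ by solving about $D^{2/3}$ linear systems in the Hessian. Karmarkar, O'Carroll and Sidford [7] solve finite matrix games to precision $\gamma$ with about $\gamma^{-2/3}$ matrix-vector products, which is optimal [8,17]. Their work is the closest to ours. However, their algorithm handles vectors with one coordinate per function and stores a low-rank model of the matrix. This is impossible when the model is infinite or only given implicitly.

We show that gradients alone give the exponent $2/3$ (Section 3). We then obtain matching upper and lower bounds on the cost of aggregation, in terms of the two quantities $V$ and $K$ that govern the risk (Section 4). The proofs are collected in Section 6.

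## 2. Framework

We observe $N$ i.i.d. pairs $(X_i,Y_i)$ with distribution $\mathbb P$. The model is a measurable family $(f_\theta)_{\theta\in\Theta}$, and $\pi$ is a prior distribution on $\Theta$. We assume $|Y|\le1$ and $|f_\theta|\le1$. For a distribution $\rho$ on $\Theta$, put $f_\rho\triangleq\mathbb E_{\rho(d\theta)}f_\theta$. The expected risk is $R(f)\triangleq\mathbb E(Y-f(X))^2$, and $\tilde f=f_{\tilde\rho}$ denotes the best mixture.

We equip $\mathbb R^N$ with $\langle u,v\rangle\triangleq\frac1N\sum_iu_iv_i$. In empirical quantities, a function stands for its vector of values on the sample. The empirical risk and the empirical variance are
$$r(f)\triangleq\|Y-f\|^2,\qquad \bar V(\rho)\triangleq\mathbb E_\rho\|f_\theta-f_\rho\|^2=\mathbb E_\rho r(f_\theta)-r(f_\rho).\tag{2.1}$$
The Kullback–Leibler divergence is written $K(\rho,\pi)$. For $w\in\mathbb R^N$ and $s\ge0$, introduce the Gibbs distribution
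$$\pi^{w,s}(d\theta)\propto e^{\langle w,f_\theta\rangle-s\|f_\theta\|^2}\pi(d\theta).$$
Up to parametrization, this is the family used in [1, Section 4.2.2].

- A *call* at $(w,s)$ returns $f_\rho\in\mathbb R^N$, $\bar V(\rho)$ and $K(\rho,\pi)$ for $\rho=\pi^{w,s}$. It has *accuracy* $\xi$ if each of the three errors is at most $\xi$, the first being measured in norm. The errors are otherwise arbitrary.
- An *aggregating procedure* sees the sample, chooses its calls adaptively, and outputs a convex combination $\hat\rho$ of the Gibbs distributions it has called.

Only calls are counted. The remaining computations take place in $\mathbb R^N$ and do not involve the model. For decision stumps, a call is computed in closed form in [1, Corollary 5.3].

The letter $C$ denotes a sufficiently large universal constant, which may change from line to line.

## 3. Minimizing a log-partition function

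### 3.1. Bounds on the number of calls

Let $\mu$ be a distribution on $\Theta$, and let $h$ map $\Theta$ into the unit ball $\mathbb B$ of a Euclidean space. Define
$$\Lambda(w)\triangleq\log\mathbb E_\mu e^{\langle w,h\rangle},\qquad\mu^w\triangleq e^{\langle w,h\rangle-\Lambda(w)}\cdot\mu .$$
The tangent of $\Lambda$ at $w$ is $\ell_w(v)\triangleq\langle v,\mathbb E_{\mu^w}h\rangle-K(\mu^w,\mu)$.

We are given a nonempty compact convex set $\Omega\subset w_0+D\mathbb B$ and a continuous convex function $\chi$ on $\Omega$. We want to minimize $\phi\triangleq\Lambda+\chi$ on $\Omega$. In this section, a call at a point $w$ of the space returns an affine function $\tilde\ell_w$ such that
$$\ell_w-\zeta\le\tilde\ell_w\le\ell_w\quad\text{on }\Omega .$$
For $\zeta=0$, this amounts to the value and the gradient of $\Lambda$ at $w$.

Put $G(u)\triangleq\max_{v\in\Omega}\{-\langle v,u\rangle-\chi(v)\}$. The Legendre formula $\Lambda(v)=\sup_\rho\{\langle v,\mathbb E_\rho h\rangle-K(\rho,\mu)\}$ gives
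$$\phi(v)+G(\mathbb E_\rho h)+K(\rho,\mu)\ge0\quad\text{for any }v\in\Omega\text{ and any }\rho.\tag{3.1}$$

**Theorem 3.1.** *Let $0<\delta\le1\le D$, $M\triangleq D^2/\delta$ and $\zeta\le\delta/(CM)$. There is a deterministic procedure which makes at most $CM^{1/3}\log^2(2M)$ calls $w_k$, and returns $x\in\Omega$ and a convex combination $\hat\rho=\sum_kp_k\mu^{w_k}$ such that*
$$\phi(x)+G(\mathbb E_{\hat\rho}h)+\sum_kp_kK(\mu^{w_k},\mu)\le\delta.\tag{3.2}$$
*In particular, $x$ minimizes $\phi$ up to $\delta$, and $\hat\rho$ minimizes $\rho\mapsto G(\mathbb E_\rho h)+K(\rho,\mu)$ up to $\delta$.*

**Proof.** See Section 6.1. □

**Theorem 3.2.** *Let $\delta\le1/5$ and $T+1\le M^{1/3}/11$, and let the dimension be at least $5T+6$. For any deterministic procedure making $T$ exact calls, there is an instance with $\Omega=D\mathbb B$ and $\chi$ linear on which its output satisfies $\phi(x)>\min_\Omega\phi+\delta$.*

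**Proof.** See Section 6.4. □

**Remark 3.1.** Theorem 3.1 covers constrained or penalized maximum likelihood in any exponential family with bounded sufficient statistics.

**Remark 3.2.** Let $\mu$ be uniform on the $d$ rows of a matrix, and take $\chi=0$, $\delta=1$ and $\Omega=D\mathbb B$ with $D=(1+\log d)/\gamma$. A call costs two matrix-vector products, and (3.2) gives a $\gamma$-solution of the ball–simplex game. So [7, Theorem 1.2] follows, from weaker access to the matrix.

### 3.2. Minimizing procedure

The procedure alternates accelerated level steps, as in [9], with center of gravity cuts. Acceleration and cutting planes were combined in another way in [3]. Two ideas are borrowed from [7]: a failed step reveals a direction of high curvature, and comparisons with earlier iterates control how the curvature moves. Here the curvature is never estimated. We only record its directions, and let the cuts deal with the subspace they span.

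Introduce
$$q\triangleq\lceil\log_2(4M)\rceil,\qquad n\triangleq12qM^{1/3},\qquad\sigma\triangleq D/\sqrt n,\qquad\sigma_0\triangleq\sqrt\delta/2 .$$
Let $\mathcal G$ be the Gaussian distribution with mean $w_0$ and covariance $\sigma^2I/4$. For a subspace $U$, put $E_U\triangleq\sigma_0\mathbb B+\sigma(\mathbb B\cap U^\perp)$. For an integer $k\ge1$, let $k^-$ be $k$ minus the largest power of two dividing $k$. After a call at $x\in\Omega$, we record
$$\tilde\phi(x)\triangleq\tilde\ell_x(x)+\chi(x)\in[\phi(x)-\zeta,\phi(x)].$$

The procedure runs in phases. It maintains $x\in\Omega$ and two numbers $L,\Delta$ such that
$$L\le\min_\Omega\big(\max_k\tilde\ell_{w_k}+\chi\big),\qquad\tilde\phi(x)\le L+\Delta.\tag{3.3}$$
At the start, $x$ minimizes $\tilde\ell_{w_0}+\chi$ on $\Omega$, $L$ is this minimum, and $\Delta=3D$. The following phase is repeated as long as $\Delta>\delta/2$.

**Algorithm.**

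BEGIN

Let $P$ be the whole space. Set $U=\{0\}$, $m=0$, $a_0=x$ and $\eta=\Delta/(16n)$.

While $\tilde\phi(x)>L+3\Delta/4$ do

1. Let $z$ be the barycenter of $\mathcal G$ conditioned on $P$. Call at $w=x+(z-x)/n$, and put $A=\{v\in\Omega:\tilde\ell_w(v)+\chi(v)\le L+\Delta/2\}$.
2. If the sets $A$ of this phase have no common point, add $\Delta/2$ to $L$ and exit the loop.
3. (*Cut.*) If $z\notin A+E_U$, intersect $P$ with a closed half-space which contains $A+E_U$ and has $z$ on its boundary. Go to the next iteration.
4. Otherwise, choose $u_0\in\sigma_0\mathbb B$ and $u\in\sigma(\mathbb B\cap U^\perp)$ with $z+u_0+u\in A$. Call at $x'=w+(u_0+u)/n$ and at $x''=(x+a_{(m+1)^-})/2$. Both points lie in $\Omega$.
5. (*Descent.*) If one of them has a recorded value at most $\tilde\phi(x)-\eta$, it replaces $x$.
6. (*Enlargement.*) If neither has, increase $m$ by one, set $a_m=x$, and replace $U$ by $U+\mathbb Ru$.

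After the loop, replace $\Delta$ by $3\Delta/4$.

END

**Remark 3.3.** The proof only needs each cut to keep at most $2/3$ of the mass of $P$. An approximate barycenter is therefore enough, and it can be obtained by log-concave sampling [10].

## 4. Aggregated estimators

### 4.1. Upper bound on the number of calls

Let $0<V\le1\le K$. Define the function $\varphi$ and its inverse $\tau$ by
$$\varphi(T)\triangleq\frac VT\wedge\frac{VK}{T^2}\wedge\frac{K^2}{T^3},\qquad\tau(\gamma)\triangleq\frac V\gamma\wedge\Big(\frac{VK}\gamma\Big)^{1/2}\wedge\Big(\frac{K^2}\gamma\Big)^{1/3}.$$
The three regimes of $\varphi$ are $T\le K$, $K\le T\le K/V$ and $T\ge K/V$.

**Theorem 4.1.** *Let $0<\gamma\le V$, $b\triangleq\gamma/(2V)$ and $c\triangleq\gamma/K$. There is a deterministic aggregating procedure which makes at most $C\tau(\gamma)\log^2(2K/\gamma)$ calls of accuracy $(\gamma/2K)^C$, and whose output satisfies*
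$$\psi(\hat\rho)\triangleq r(f_{\hat\rho})+b\bar V(\hat\rho)+cK(\hat\rho,\pi)\le r(f_\rho)+C\gamma$$
*for any $\rho$ such that $\bar V(\rho)\le V$ and $K(\rho,\pi)\le K$.*

**Proof.** See Section 6.2. □

The theorem also controls the variance and the divergence of the output, so it leads to a bound on the expected risk.

**Corollary 4.2.** *Let $\varepsilon>0$, $K\ge1\vee\log(\varepsilon^{-1})$ and $K/N\le V\le1$. Assume that*
$$\sup_x\mathrm{Var}_{\tilde\rho(d\theta)}f_\theta(x)\le V,\qquad K(\tilde\rho,\pi)\le K.\tag{4.1}$$
*There is an aggregating procedure which makes at most*
$$C\Big[\Big(\frac{VN}K\Big)^{1/2}\wedge(VKN)^{1/4}\wedge K^{1/2}\Big(\frac NV\Big)^{1/6}\Big]\log^2(2N)\tag{4.2}$$
*calls of accuracy $(2N)^{-C}$, and satisfies $R(f_{\hat\rho})-R(\tilde f)\le C\sqrt{VK/N}$ with probability at least $1-2\varepsilon$.*

**Proof.** By [1, Theorem 4.1 and Remark 4.3], there are constants $C_1,C_2>0$, universal under our assumptions, with the following property. For $0<\lambda<C_1$, with probability at least $1-2\varepsilon$, any $\hat\rho$ satisfies
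$$R(f_{\hat\rho})-R(\tilde f)\le(1+\lambda)[r(f_{\hat\rho})-r(\tilde f)]+2\lambda\bar V(\hat\rho)+\frac{C_2}{N\lambda}[K(\hat\rho,\pi)+\log(\varepsilon^{-1})].$$
Put $\kappa=C_1\wedge\frac12$ and $C_3=1\vee(2C_2/\kappa)$. If $C_3K/N>1$, the result is trivial. Otherwise we may assume $V\ge C_3K/N$, after increasing $V$ by at most a constant factor.

Apply Theorem 4.1 with $\gamma=\sqrt{C_3VK/N}$, and take $\lambda=\kappa b$. Then $2\lambda\le b$ and $C_2/(N\lambda)\le c$. So the right-hand side is at most $(1+\lambda)[\psi(\hat\rho)-r(\tilde f)]+cK\le C\gamma$. □

**Remark 4.1.** For the uniform prior on $d\ge3$ functions, (4.1) always holds with $V=1$ and $K=\log d$. The minimax rate is thus reached after $CN^{1/6}\sqrt{\log d}\,\log^2(2N)$ calls. For any $V$, the bracket in (4.2) is at most $K^{2/5}N^{1/5}$, which is a weighted geometric mean of its last two terms.

### 4.2. Comparison with lower bounds

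The next result holds for any sample size, without noise, and for randomized procedures.

**Theorem 4.3.** *Let $T,N\ge1$, $0<V\le1\le K$ and $0<\xi\le1/2$. There are a finite model and a distribution $\mathbb P$, with $Y=f_{\tilde\rho}(X)$, having the following property. For any aggregating procedure making $T$ calls, one can find a prior satisfying (4.1) and answers of accuracy $\xi$ such that, with probability at least $1/2$,*
$$R(f_{\hat\rho})-R(\tilde f)\ge\frac{\varphi(T)}{C\log^2(T/\xi)} .$$

**Proof.** See Section 6.3. □

So for calls of polynomial accuracy, (4.2) is optimal up to logarithmic factors, simultaneously in $N$, $V$ and $K$. The cubic rate is also unimprovable for exact answers and a uniform prior.

**Theorem 4.4.** *Assume that the sample has $N\ge36T$ distinct inputs and that all outputs are zero. For any deterministic aggregating procedure making $T$ exact calls, there is a model with $|\Theta|=16(T+1)$ on which, for the uniform prior,*
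$$r(f_{\hat\rho})-\min_\rho r(f_\rho)\ge\frac1{CT^3}.$$

**Proof.** See Section 6.4. □

## 5. Conclusion

The variance and the Kullback–Leibler divergence of the best mixture determine the number of Gibbs calls needed to learn it, up to logarithmic factors. The cubic regime comes from a general fact: log-partition functions are easier to minimize from gradients than arbitrary smooth convex functions.

Several questions remain:

- Removing the logarithmic gaps.
- Replacing the barycenter by a cheaper update. Our procedure saves calls, and we make no claim about its practical running time.
- Proving an analogue of Theorem 3.1 for $\ell_1$-bounded weights and $\ell_\infty$-bounded features.

## 6. Proofs

### 6.1. Proof of Theorem 3.1

Since $\Lambda$ is 1-Lipschitz, we have $\Lambda-\ell_{w_0}\le2D$ on $\Omega$, so (3.3) holds at the start. Either way of leaving the loop gives (3.3) with $3\Delta/4$ in place of $\Delta$. There are at most $C\log(2M)$ phases, and at the end $\phi(x)\le L+\delta/2+\zeta\le L+\delta$.

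By (3.3) and the minimax theorem, there are convex weights $p_k$ such that $\sum_kp_k\tilde\ell_{w_k}+\chi\ge L$ on $\Omega$. As $\tilde\ell_{w_k}\le\ell_{w_k}$, we get
$$L\le-G(\mathbb E_{\hat\rho}h)-\sum_kp_kK(\mu^{w_k},\mu),$$
which proves (3.2). The last assertion of the theorem follows from (3.1) and the convexity of the divergence.

It remains to show that a phase has at most $11n$ iterations. We will use that $q\ge2$, that $24\le n\le36M$, that $\zeta\le\delta/(32n)\le\eta$, and that
$$\omega\triangleq\sigma^2/n^2=\delta/(12q)^3 .$$

#### 6.1.1. First step: three inequalities

Let $s_w\triangleq(d\mu^w/d\mu)^{1/2}$, which is a unit vector for the norm $\|\cdot\|_2$ of $L^2(\mu)$. Put
$$B(v,w)\triangleq\Lambda(v)-\ell_w(v)\ge0,\qquad\|u\|_w\triangleq\big\|\langle u,h\rangle s_w\big\|_2\le\|u\| .$$

**Lemma 6.1.** *For any $x,w,u$, we have*
$$B(w+u,w)\le\|u\|_w^2\quad\text{when }\|u\|\le1,\tag{6.1}$$
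$$\|s_x-s_w\|_2^2\le\Lambda(x)+\Lambda(w)-2\Lambda\Big(\frac{x+w}2\Big)\le B(x,w),\tag{6.2}$$
$$\|u\|_w\le\|u\|_x+\|u\|\sqrt{B(x,w)}.\tag{6.3}$$

**Proof.** We have $B(w+u,w)=\log\mathbb E_{\mu^w}e^{\langle u,h\rangle}-\mathbb E_{\mu^w}\langle u,h\rangle$. So (6.1) follows from $e^y\le1+y+y^2$ for $|y|\le1$ and from $\log(1+y)\le y$.

Next, $\|s_x-s_w\|_2^2=2(1-\mathbb E_\mu s_xs_w)\le-2\log\mathbb E_\mu s_xs_w$, and the last quantity is the middle term of (6.2). The second inequality of (6.2) is $\Lambda\ge\ell_w$ at the midpoint.

Finally, (6.3) follows from the triangle inequality in $L^2(\mu)$ and (6.2). □

#### 6.1.2. Second step: a failed descent reveals a large second moment

Consider an enlargement. We have $x'=(1-\frac1n)x+\frac1nv$ with $v=z+u_0+u\in A$. The convexity of $\ell_w+\chi$ gives
$$\phi(x')\le\Big(1-\frac1n\Big)[\phi(x)-B(x,w)]+\frac1n\Big[L+\frac\Delta2+\zeta\Big]+B(x',w).$$
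Inside the loop, $L+\Delta/2\le\tilde\phi(x)-\Delta/4$. Since $\phi(x)\le\tilde\phi(x)+\zeta$, $\Delta/(4n)=4\eta$ and $\zeta\le\eta$, we obtain
$$\tilde\phi(x')\le\tilde\phi(x)-3\eta-\tfrac12B(x,w)+B(x',w).$$
As $\|x'-w\|\le(\sigma_0+\sigma)/n\le1$, inequalities (6.1) and (6.3) give
$$B(x',w)\le\frac3{n^2}\big[\sigma_0^2+\|u\|_x^2+\sigma^2B(x,w)\big]\le\eta+\frac3{n^2}\|u\|_x^2+\tfrac12B(x,w).$$
Here we used $n\ge24$, $\Delta>\delta/2$ and $3\omega\le1/2$.

The descent has failed, so $\tilde\phi(x')>\tilde\phi(x)-\eta$. Hence $3\|u\|_x^2/n^2>\eta$, and in particular $u\ne0$. Let $e_k\triangleq u/\|u\|$ at the $k$-th enlargement. These vectors are orthonormal, and since $\|u\|\le\sigma$,
$$\|e_k\|_{a_k}^2>\frac\eta{3\omega}.\tag{6.4}$$

#### 6.1.3. Third step: number of enlargements

Consider the first $m$ enlargements, with $1\le m<2^q$. Write $s_k$ for $s_{a_k}$ and $\phi_k$ for the recorded value of $a_k$. Then
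$$L+\Delta\ge\phi_0\ge\dots\ge\phi_m>L+3\Delta/4 .$$
At the $k$-th enlargement the midpoint $x''$ was rejected, so $\phi(x'')>\phi_k-\eta$. By (6.2) and the convexity of $\chi$,
$$\|s_k-s_{k^-}\|_2^2\le\phi(a_k)+\phi(a_{k^-})-2\phi(x'')\le\phi_{k^-}-\phi_k+4\eta .$$
The intervals $(k^-,k]$ have at most $q$ different lengths, and those of the same length are disjoint. Therefore
$$\sum_{k=1}^m\|s_k-s_{k^-}\|_2^2\le\frac{q\Delta}4+4m\eta.\tag{6.5}$$

We now argue as in the Rademacher–Menshov inequality. The chain $k,k^-,k^{--},\dots$ reaches $0$ in at most $q$ steps. So for any $k\le m$, pointwise on $\Theta$,
$$s_k^2\le S\triangleq2s_0^2+2q\sum_{j=1}^m(s_j-s_{j^-})^2.\tag{6.6}$$
Bessel's inequality gives $\sum_k\langle e_k,h\rangle^2\le1$. Combining (6.4)–(6.6), we get
$$\frac{m\eta}{3\omega}<\sum_{k=1}^m\mathbb E_\mu s_k^2\langle e_k,h\rangle^2\le\mathbb E_\mu S\le2+\frac{q^2\Delta}2+8qm\eta .$$
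Since $8q\le1/(6\omega)$, it follows that
$$m<96n\omega\Big(\frac2\Delta+\frac{q^2}2\Big)\le\frac{144\,n\omega q^2}\delta=M^{1/3}.$$
The counter $m$ increases by one at a time, and $M^{1/3}+1<2^q$. So $m<M^{1/3}$ throughout the phase.

#### 6.1.4. Fourth step: number of cuts

We use two classical facts.

- Under a log-concave density, any half-space containing the barycenter has probability at least $1/e$ [10, Lemma 5.12].
- Under a centered Gaussian distribution, the probability of an intersection of symmetric slabs is at least the product of their probabilities [14].

Look at $P$ and $U$ just after the $k$-th cut. The first fact gives $\mathcal G(P)\le(2/3)^k$.

By step 2 of the algorithm, all the sets $A$ so far contain a common point $v\in\Omega$. The set $E_U$ decreases when $U$ grows, so each of the $k$ half-spaces contains $v+E_U$. Let $g_j$ be the outer unit normal of the $j$-th one, and $g_j^\perp$ its projection on $U^\perp$. This half-space contains $v+y$ whenever $\langle g_j,y\rangle\le\sigma_0+\sigma\|g_j^\perp\|$. Hence $P\supset v+Q$, where
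$$Q\triangleq\big\{y:\ \|\mathrm{proj}_Uy\|\le\sigma_0,\ \ |\langle g_j^\perp,y\rangle|\le\sigma\|g_j^\perp\|\text{ for all }j\le k\big\}.$$

Let $y$ be centered Gaussian with covariance $\sigma^2I/4$. Each slab has probability at least $0.95$, and the slabs are independent of $\mathrm{proj}_Uy$. If $m\ge1$, then $2\sigma_0/(\sigma\sqrt m)\ge M^{-1/2}$. So each of the $m$ coordinates of $\mathrm{proj}_Uy$ is at most $\sigma_0/\sqrt m$ in absolute value with probability at least $1/(2\sqrt M)$. Thus $Q$ has probability at least
$$(2\sqrt M)^{-m}\,0.95^k\ge e^{-n/24}\,0.95^k .$$
Since $Q$ is symmetric, translating it by $v-w_0$ multiplies its probability by at least $e^{-2D^2/\sigma^2}=e^{-2n}$, as one sees by averaging the density ratio at $y$ and $-y$. We conclude that $(2/3)^k\ge e^{-49n/24}\,0.95^k$, hence $k\le6n$.

Finally, each descent lowers $\tilde\phi(x)$ by at least $\eta$, so there are at most $4n+1$ descents. A phase has therefore at most $11n$ iterations, each making at most three calls. □

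**Remark 6.1.** The same number of calls gives $\phi(x)\le\min_\Omega\phi+\delta$ for $\Lambda(w)=\log\operatorname{tr}e^{H_0+H(w)}$, where $H(w)=\sum_{i\ge1}w_iH_i$, the matrices are Hermitian and $\sum_{i\ge1}H_i^2\preceq I$. Take $s_w=e^{[H_0+H(w)-\Lambda(w)I]/2}$, the Frobenius norm for $\|\cdot\|_2$, and $\|u\|_w=\|H(u)s_w\|_2$. The Golden–Thompson inequality gives Lemma 6.1, inequality (6.6) holds in the semidefinite order, and $\sum_kH(e_k)^2\preceq I$ replaces Bessel's inequality.

### 6.2. Proof of Theorem 4.1

We give one procedure for each term of $\tau(\gamma)$. Fix $\rho$ with $\bar V(\rho)\le V$ and $K(\rho,\pi)\le K$. The procedures do not depend on this choice. Put
$$F\triangleq(1-b)r,\qquad J(\nu)\triangleq b\,\mathbb E_\nu r(f_\theta)+cK(\nu,\pi),$$
so that $\psi(\nu)=F(f_\nu)+J(\nu)$ by (2.1). Note that $b\le1/2$. For a combination $\hat\rho=\sum_kp_k\nu_k$ of called distributions, define
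$$\bar J(\hat\rho)\triangleq\sum_kp_kJ(\nu_k),\qquad\bar\psi(\hat\rho)\triangleq F(f_{\hat\rho})+\bar J(\hat\rho),\qquad\mathcal E(\hat\rho)\triangleq\bar\psi(\hat\rho)-\psi(\rho).$$
We have $\psi\le\bar\psi$ by convexity, and $\psi(\rho)\le r(f_\rho)+2\gamma$. So it suffices to obtain $\mathcal E(\hat\rho)\le C\gamma$.

Consider a functional $\Phi(\nu)=\mathbb E_\nu[l(f_\theta)+s\|f_\theta\|^2]+\kappa K(\nu,\pi)$, with $l$ affine, $s\ge0$ and $\kappa>0$. Its minimizer $\nu^*$ is a Gibbs distribution, available in one call, and
$$\Phi(\nu)=\Phi(\nu^*)+\kappa K(\nu,\nu^*).\tag{6.7}$$

The procedures always compute with the reported answers. This accounts for the terms $O(\xi)$ below, since $F$ is $O(1)$-Lipschitz on the ball of radius 2. In particular, $\bar\psi$ is known up to $O(\xi)$. These errors are only multiplied by polynomials in $K/\gamma$, so they are negligible for $\xi\le(\gamma/2K)^C$.

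#### 6.2.1. First regime: $V/\gamma$ calls

This is the relaxed greedy argument of [6,18] with a penalty. Given $\rho_{t-1}$ and $0<\beta\le1$, put $a=f_{\rho_{t-1}}$. Let $\nu$ minimize
$$\mathbb E_\nu F((1-\beta)a+\beta f_\theta)+\beta J(\nu),$$
and set $\rho_t=(1-\beta)\rho_{t-1}+\beta\nu$. Expanding the square gives
$$\mathbb E_\rho F((1-\beta)a+\beta f_\theta)=(1-\beta)F(a)+\beta F(f_\rho)+(1-b)\big[\beta^2\bar V(\rho)-\beta(1-\beta)\|a-f_\rho\|^2\big].$$
Applying Jensen's inequality under $\nu$ and comparing $\nu$ with $\rho$, we get
$$\mathcal E(\rho_t)\le(1-\beta)\mathcal E(\rho_{t-1})+\beta^2V-\tfrac12\beta(1-\beta)\|a-f_\rho\|^2+O(\xi).\tag{6.8}$$
Start from $\rho_0=\pi$ and take $\beta=2/(t+1)$. By induction, $\mathcal E(\rho_t)\le4V/(t+1)+O(t\xi)$. So $\lceil V/\gamma\rceil$ steps suffice.

#### 6.2.2. Second regime: $(VK/\gamma)^{1/2}$ calls

Make two greedy steps, with $\beta=1$ and then $\beta=1/2$. Let $a$ be the reported mixture after the first one. By (6.8), the second iterate satisfies $\mathcal E\le\frac34V-\frac18\|a-f_\rho\|^2+O(\xi)$. We will output either this iterate or the one built below, whichever has the smaller reported $\bar\psi$. So we may assume $\|a-f_\rho\|^2\le6V$.

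Put $W(\nu)\triangleq\mathbb E_\nu\|f_\theta-a\|^2=\bar V(\nu)+\|f_\nu-a\|^2$. Then $W(\rho)\le7V$. Let $\nu,\nu'$ satisfy $W\le8V$, and let $g,g'$ be the square roots of their densities with respect to $\pi$. We have $f_\nu-f_{\nu'}=\mathbb E_\pi(g-g')(g+g')(f_\theta-a)$. The Cauchy–Schwarz inequality and $\mathbb E_\pi(g-g')^2\le K(\nu,\nu')$ give
$$2\|f_\nu-f_{\nu'}\|^2\le\kappa K(\nu,\nu'),\qquad\kappa\triangleq64V.\tag{6.9}$$

We run accelerated dual averaging [13,15] on the set $\{W\le8V\}$ for $T=\lceil\sqrt{VK/\gamma}\,\rceil$ steps. Let $A_t=t(t+1)/2$ and $\beta_t=t/A_t$. For $t\ge1$, let $F_t$ be the tangent of $F$ at $(1-\beta_t)f_{\rho_{t-1}}+\beta_tf_{\nu_{t-1}}$, and put $\rho_t=(1-\beta_t)\rho_{t-1}+\beta_t\nu_t$. Since $\beta_1=1$, the choice of $\rho_0$ is irrelevant. Define
$$\Phi_t(\nu)\triangleq\kappa K(\nu,\pi)+\sum_{k=1}^tk\,[F_k(f_\nu)+J(\nu)].$$
For $t\ge0$, we take for $\nu_t$ a Gibbs distribution such that $W(\nu_t)\le8V$ and
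$$\Phi_t(\nu)\ge\Phi_t(\nu_t)+\kappa K(\nu,\nu_t)-\gamma\quad\text{whenever }W(\nu)\le8V.\tag{6.10}$$

*Finding $\nu_t$.* Let $\nu^s$ minimize $\Phi_t+sW$. By (6.7), it is enough to find $s\ge0$ with $W(\nu^s)\le8V$ and $s[8V-W(\nu^s)]\le\gamma$.

Comparison with $\rho$ gives $s[W(\nu^s)-7V]\le\Phi_t(\rho)-\Phi_t(\nu^s)\le C(K+T^2)$. Hence $W(\nu^{\bar s})\le7.5V$ for $\bar s=C(K+T^2)/V$. The map $s\mapsto W(\nu^s)$ is $(C/V)$-Lipschitz, since its derivative is $-\mathrm{Var}_{\nu^s}(\|f_\theta-a\|^2)/(\kappa+A_tc)$.

Put $\gamma'=\gamma/(2\bar s)\le V/4$. If the reported $W(\nu^0)$ is at most $8V-\gamma'$, take $s=0$. Otherwise bisect $[0,\bar s]$, comparing the reported values with $8V-\gamma'$. After $C\log(2K/\gamma)$ calls, this gives $s$ with $8V-2\gamma'\le W(\nu^s)\le8V$, as required.

*Convergence.* The function $F$ is above its tangents, and exceeds them by at most the squared distance to the point of contact. As $A_t\beta_t^2\le2$, we have
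$$A_t\bar\psi(\rho_t)\le A_{t-1}\bar\psi(\rho_{t-1})+t[F_t(f_{\nu_t})+J(\nu_t)]+2\|f_{\nu_t}-f_{\nu_{t-1}}\|^2+O(t^2\xi).$$
By (6.9) and (6.10), the squared norm term is at most $\Phi_{t-1}(\nu_t)-\Phi_{t-1}(\nu_{t-1})+\gamma$. So $A_t\bar\psi(\rho_t)-\Phi_t(\nu_t)$ increases by at most $\gamma+O(t^2\xi)$ at step $t$, and it is nonpositive at $t=0$.

Moreover $\Phi_T(\nu_T)\le\Phi_T(\rho)+\gamma\le\kappa K+A_T\psi(\rho)+\gamma$. Therefore
$$\mathcal E(\rho_T)\le\frac{64VK+(T+1)\gamma}{A_T}+O(T\xi)\le C\gamma .$$

#### 6.2.3. Third regime: $(K^2/\gamma)^{1/3}$ calls

A subscript $\alpha$ indicates that $c$ is replaced by $\alpha$. Put $\Gamma_j=8(4/5)^j$ and $\alpha_j=\Gamma_j/(8K)$. We build combinations $\rho_j$ such that
$$\bar\psi_{\alpha_j}(\rho_j)\le\psi_0(\rho)+\Gamma_j.\tag{6.11}$$
This holds for $\rho_0=\pi$. We stop at the last $j$ with $\Gamma_j\ge8\gamma$. At that point $\alpha_j\ge c$, so $\mathcal E(\rho_j)\le10\gamma$.

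Assume (6.11), and write $\Gamma,\alpha$ for $\Gamma_j,\alpha_j$. Let $a$ be the reported $f_{\rho_j}$, and let $t=\sqrt{\Gamma/(1-b)}$. Introduce the convex function
$$G(u)\triangleq F(a)+\langle\nabla F(a),u-a\rangle+(1-b)t\|u-a\|=F(u)+(1-b)\|u-a\|\big(t-\|u-a\|\big).$$
We have $G\le F+\Gamma/4$, with equality when $\|u-a\|=t/2$. We also have $G\ge F$ when $\|u-a\|\le t$.

The function $G/\alpha$ has the form of Section 3.1, with $\chi(v)=-\langle v,a\rangle-F(a)/\alpha$. The set $\Omega$ is the ball with center $-\nabla F(a)/\alpha$ and radius $(1-b)t/\alpha\le D\triangleq8K/\sqrt\Gamma$.

Take $h=f_\theta$ and $\mu\propto e^{-br(f_\theta)/\alpha}\cdot\pi$. Each $\mu^w$ belongs to the family $(\pi^{w,s})$, and $\alpha K(\nu,\mu)=J_\alpha(\nu)-J_\alpha(\mu)$. After one call for $\mu$ itself, each call gives $\ell_w$ on $\Omega$ up to $O(\xi/\alpha)$, and subtracting this error bound gives a valid $\tilde\ell_w$.

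Theorem 3.1 with $\delta=1$, together with (3.1), yields a combination $\nu$ such that
$$G(f_\nu)+\bar J_\alpha(\nu)\le G(f_\rho)+J_\alpha(\rho)+\alpha\le\psi_0(\rho)+\Gamma/2 .$$
Set $\rho_{j+1}=(1-\beta)\rho_j+\beta\nu$, where $\beta=1\wedge\frac t{2\|f_\nu-a\|}$.

- If $\beta=1$, then $F(f_\nu)\le G(f_\nu)+O(\xi)$. So $\bar\psi_\alpha(\rho_{j+1})\le\psi_0(\rho)+\Gamma/2+O(\xi)$.
- If $\beta<1$, then $F=G-\Gamma/4+O(\xi)$ at $f_{\rho_{j+1}}$. The convexity of $G$, the equality $G(a)=F(a)$ and (6.11) give $\bar\psi_\alpha(\rho_{j+1})\le\psi_0(\rho)+3\Gamma/4+O(\xi)$.

Since $\bar\psi_\alpha$ is nondecreasing in $\alpha$, (6.11) holds for $j+1$. Stage $j$ makes at most $C(K^2/\Gamma_j)^{1/3}\log^2(2K/\gamma)$ calls. Summing this geometric series completes the proof. □

### 6.3. Proof of Theorem 4.3

We draw the logarithms of the prior weights at random, so that each call discovers few new functions. Exponential shifts prevent near ties in the same way in [11]. Put
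$$n=32T,\quad g=C\log(T/\xi),\quad H=ng,\quad p=1\wedge\frac K{16H},\quad\sigma^2=1\wedge\frac Vp .$$

*The model.* Let $X$ be uniform on $\{-1,1\}^n$. Let $f_0=0$ and $f_i(x)=\sigma x_i$ for $1\le i\le n$. Let $\tilde\rho_0=1-p$, $\tilde\rho_i=p/n$ and $Y=f_{\tilde\rho}(X)$. The variance under $\tilde\rho$ is at most $p\sigma^2\le V$.

Draw independent exponential variables $\omega_1,\dots,\omega_n$ with mean $H$. Set $\pi_0=1/Z$ and $\pi_i=e^{-\omega_i}/(nZ)$, where $Z\le2$ is the normalizing constant. The event $E=\{\sum_i\omega_i\le4nH\}$ has probability at least $3/4$. On this event,
$$K(\tilde\rho,\pi)\le\log2+4pH\le K .$$

*The answers.* A called distribution has the form $\rho_i\propto e^{\lambda_i}$ with $\lambda_i=l_i-\omega_i$. Here $\omega_0=0$, and the numbers $l_i$ depend only on the call and the sample. Let
$$I=\{i:\lambda_i\ge\max_k\lambda_k-g\},\qquad\rho'=\rho(\cdot\,|\,I).$$
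We add a preliminary call at $(0,0)$, and let $Z'=Z\pi(I)$ for the set $I$ of that call. The answer to a call is $f_{\rho'}$, $\bar V(\rho')$ and $K(\rho',\pi)+\log(Z'/Z)$. It depends only on the $\omega_i$ indexed by these two sets $I$.

We have $t\triangleq\rho(I^c)\le ne^{-g}$ and $Z'/Z\ge1-ne^{-g}$. So the first two errors are $O(t)$. Moreover,
$$K(\rho,\pi)=(1-t)K(\rho',\pi)+tK(\rho(\cdot\,|\,I^c),\pi)+t\log t+(1-t)\log(1-t).$$
On $E$, all divergences to $\pi$ are at most $4nH+\log(2n)$. Hence, for $C$ large enough, the answers have accuracy $\xi$ on $E$. We also have $e^{-g}\le p/(2n)$.

*The discovered indices.* Condition on the sample and on the internal randomness of the procedure. We reveal the $\omega_i$ gradually, index $0$ being revealed from the start. We maintain the following property: given the past, the hidden $\omega_i$ are independent, and each is a known constant plus an exponential variable with mean $H$.

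At each call, first reveal the hidden index $j$ with the largest $\lambda_j$, together with $\omega_j$. This only adds the constraints $\omega_i>l_i-\lambda_j$ on the other hidden variables. So the property is preserved, by lack of memory.

Then reveal every hidden $i$ with $\lambda_i\ge\lambda_j-g$. Each hidden index has conditional probability at most $g/H=1/n$ of being revealed in this way, and the property is again preserved.

All of $I$ is now revealed, so the answer and the next call are determined by the revealed information. Each call reveals at most two indices in expectation, which makes at most $2(T+1)\le4T$ in total. By Markov's inequality, with probability at least $3/4$, at least $n/2$ indices are still hidden at the end.

A hidden index has mass at most $e^{-g}\le p/(2n)$ under every called distribution, hence under $\hat\rho$. So with probability at least $1/2$, the event $E$ holds and
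$$R(f_{\hat\rho})-R(\tilde f)=\sigma^2\sum_{i=1}^n\Big(\hat\rho_i-\frac pn\Big)^2\ge\frac{p^2\wedge Vp}{8n}\ge\frac{\varphi(T)}{Cg^2}.$$
By Fubini's theorem, there is a fixed $\omega\in E$ for which this inequality has probability at least $1/2$. □

### 6.4. Proofs of Theorems 3.2 and 4.4

Both proofs use a resisting oracle [12] and a chain of differences. A related chain appears in [8].

The instances are built from orthogonal vectors $e_1,\dots,e_{n+1}$ and have the following property. If $w\perp e_j$ for all $j>t$, where $t<n$, then the answer at $w$ depends only on $w$ and $e_1,\dots,e_{t+1}$.

Fix $e_1$. After the $t$-th call $w_t$, choose $e_{t+1}$ orthogonal to $w_1,\dots,w_t$ and $e_1,\dots,e_t$. At the end, choose the remaining vectors orthogonal to all the calls and to all earlier vectors. The answers are consistent with the final instance, and $w_t\perp e_j$ for all $j>t$.

*Proof of Theorem 3.2.* Let the $e_j$ be orthonormal, and put $n=4(T+1)$ and $a=\sqrt{5\delta}\le1$. Let $h$ be uniformly distributed on the $2n$ points $\pm(e_i-e_{i+1})/2$, and let $\chi(w)=-a\langle w,e_1\rangle/(2n)$. With $d_i=\langle w,e_i-e_{i+1}\rangle/2$, we have
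$$\Lambda(w)=\log\frac1n\sum_{i=1}^n\cosh d_i,$$
so the required property holds.

Treat the output $x$ as call number $T+1$. Then $\chi(x)=-\frac an\sum_{i\le T+1}d_i$. Consider the distribution giving masses $(1\pm a)/(2n)$ to the two points of index $i\le T+1$, and $1/(2n)$ to the other points. Its divergence to $\mu$ is at most its chi-square divergence, which is $a^2(T+1)/n$. The Legendre formula therefore gives $\phi(x)\ge-a^2/4$.

On the other hand, the point $v=2a\sum_{j\le n}(n+1-j)e_j$ has all its $d_i$ equal to $a$, and $\|v\|^2\le20\delta n^3\le D^2$. It satisfies $\phi(v)=\log\cosh a-a^2\le-a^2/2$. The gap is at least $a^2/4>\delta$. □

*Proof of Theorem 4.4.* Let $n=8(T+1)$. We take $e_j\in[-\frac12,\frac12]^N$ with $\|e_j\|^2=1/8$. This is possible because each $e_j$ is subject to at most $n+T\le N/2$ linear constraints. Indeed, a vertex of the corresponding section of the cube has at least $N/2$ coordinates equal to $\pm\frac12$, and it can be scaled down.

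The model consists of $n$ pairs. For $i<n$, both functions of pair $i$ equal $e_i-e_{i+1}$. The last pair is $e_n\pm e_{n+1}$. All these functions have the same norm, so the parameter $s$ has no effect.

Let $\rho_i$ denote the mass of pair $i$, with $\rho_0=0$. When the last pair is weighted evenly,
$$f_\rho=\sum_{j=1}^n(\rho_j-\rho_{j-1})e_j .$$
If $w\perp e_j$ for all $j>t$, the Gibbs distribution is uniform on the pairs $i>t$. The sum then stops at $j=t+1$, and the required property holds.

It follows that $\hat\rho_i$ is constant for $i>T$. So $\max_i\hat\rho_i\ge1/n$ is attained at some $i\le T+1$. The Cauchy–Schwarz inequality gives
$$r(f_{\hat\rho})\ge\frac1{8n^2(T+1)}=\frac1{n^3}.$$
The choice $\rho_j=2j/(n(n+1))$ gives $r(f_\rho)\le1/(2n^3)$, which completes the proof. □

## References

[1] J.-Y. Audibert, Aggregated estimators and empirical complexity for least square regression, Ann. I. H. Poincaré – PR 40 (2004) 685–736.

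[2] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, in: Advances in Neural Information Processing Systems 20, 2007. (The two-step localization of Section 6.2.2 follows the star algorithm of this paper.)

[3] S. Bubeck, Y.T. Lee, Black-box optimization with a politician, in: Proc. ICML, 2016.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, arXiv:2003.08078, 2020.

[5] D. Dai, P. Rigollet, T. Zhang, Deviation optimal learning using greedy Q-aggregation, Ann. Statist. 40 (2012) 1878–1905.

[6] L.K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, Ann. Statist. 20 (1992) 608–613.

[7] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.

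[8] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

[9] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015) 1–45.

[10] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[11] G.L. Miller, R. Peng, S.C. Xu, Parallel graph decompositions using random shifts, in: Proc. SPAA, 2013.

[12] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005) 127–152.

[14] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[15] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

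[16] A.B. Tsybakov, Optimal rates of aggregation, in: Proc. COLT, 2003, pp. 303–313.

[17] W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095, 2026.

[18] T. Zhang, Sequential greedy approximation for certain convex optimization problems, IEEE Trans. Inform. Theory 49 (2003) 682–691.
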